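# Exact Succinct Models: Pipelined Compression with Elias–Fano Indices, Sampled Elimination, and Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed linear classifier is normally allowed to disagree with the original on some inputs. This paper asks how small it can be if it must agree on every sparse input and still predict quickly. Suppose that $n$ of $m$ features have non-zero real weights, of any magnitude and precision, and that each input has at most $k$ active features, for a constant $k\ge2$. We show that $\log_2\binom mn+\tilde O(n^{2-2/k})$ bits suffice to recover every decision in polylogarithmic time. Quantization cannot achieve this: already for $k=3$, every number format needs $\Omega(n^2)$ bits. For $k=3$, our $\tilde O(n^{4/3})$ bits improve on the $\tilde O(n^{3/2})$ bits of the constant-time encoding of Cabello et al. (2019). For $k\ge4$, the result is to our knowledge the first truly subquadratic encoding with fast queries.

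## 1 Introduction

A classifier that is trained on a server is often compressed before it is sent to a device. Ideally, the two copies would make the same decisions, so that whatever was verified about one also holds for the other.

Senuma and Aizawa (2016) combined L1-regularization, feature hashing, Elias–Fano indices, and randomized rounding to store a logistic model in $B_{m,n}+o(m)$ bits. Here $B_{m,n}=\lceil\log_2\binom mn\rceil$ is the cost of naming the $n$ useful features among $m$. Their analysis concerns the expected loss. It assumes bounded weights, gives each weight $\Theta(\sqrt m)$ bits, and requires $n=o(\sqrt m)$.

The succinct data structures that inspired their work promise more, since they answer every query correctly and without decompression. This suggests a question: **how small can a model be if it must reproduce every decision on sparse inputs, quickly, with no assumption on the weights?**

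The difficulty is cancellation. Three weights can nearly sum to zero, and the decision then depends on digits far below their leading ones. Our approach is to store the scores of some well-chosen inputs, and to compute other scores by subtracting these inputs.

Our contributions are that

1. we give an exact model of $B_{m,n}+\tilde O(n^{2-2/k})$ bits with polylogarithmic prediction time, for inputs with $k$ active features,
2. the same pipeline reduces $\zeta$-bit fixed-point weights to $\tilde O(\zeta^{1-1/(k-1)})$ bits per weight, without changing a decision,
3. we prove that, for $k\ge3$, no method that stores the weights as separate numbers can achieve either bound,
4. and we conclude that $n=o(\sqrt m)$ is necessary for exact quantization within $B_{m,n}+o(m)$ bits, whereas our model meets that budget up to $n=m^{k/(2k-2)-\epsilon}$.

Sections 2 and 3 cover earlier work and notation. Section 4 describes and analyzes the pipeline, and Section 5 compares it with known encodings.

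## 2 Related Work

Feature hashing (Weinberger et al., 2009) and randomized rounding (Golovin et al., 2013) perturb scores, so they can change a decision near the boundary. Elias–Fano indices (Fano, 1971; Elias, 1974; Vigna, 2013) are lossless, and we keep that stage of Senuma and Aizawa's pipeline.

Replacing real weights by equivalent integers is classical, and Frank and Tardos (1987) do so in polynomial time. Long and Servedio (2014) bound the integer weights needed on sparse Boolean inputs. Fischer and Schmidt (2026) pass from reals to integers while preserving the solutions of 3SUM, that is, the sums that vanish. We must also preserve the signs of the other sums.

The closest work is by Cabello et al. (2019), who encode the signs of all sums $a_i+b_j+c_l$ from three lists of $n$ reals. This is our problem for $k=3$ with one binary feature from each of three templates. They show that integer representations take $\Theta(n^2)$ bits. They also show that $\Theta(n\log n)$ bits are necessary and sufficient if a query may take polynomial time, and they note that this encoding extends to larger $k$. Their fast encoding, based on Grønlund and Pettie (2018), takes $\tilde O(n^{3/2})$ bits and constant time. We know of no later improvement.

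Several of our ingredients are borrowed. Blum et al. (2003) cancel coordinates in rounds by subtracting stored rows. Bounds for local codes use the fact that many short relations let a random sample of coordinates determine the others (Katz and Trevisan, 2000; Dinur and Kaufman, 2011), and also use sampling to shorten relations to two terms (Woodruff, 2010). Lemma 4.3 is a sampling argument in the style of Clarkson and Shor (1989). Kane et al. (2018) sort queries by value and apply the pigeonhole principle to their subset sums, as we do to count scales. Binary search with modular fingerprints comes from Nisan's (1993) protocol for threshold gates.

What we add is an elimination round that preserves relative error, needs only a small table, and does not increase the number of terms left to eliminate.

## 3 Notation

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\sigma(t)=1/(1+e^{-t})$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. We write $\mathbf e_i$ for the $i$-th unit vector and put $\mathbf e_0=\mathbf 0$. An estimate $\hat v$ of $v$ has *relative error* $\delta$ if $|\hat v-v|\le\delta|v|$. For $\delta<1$, this implies $\operatorname{sgn}\hat v=\operatorname{sgn}v$.

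The integers $k\ge2$ and $c\ge1$ are fixed, and hidden constants may depend on them. The notation $\tilde O$ hides powers of $\log n$. Time is measured on a word RAM with $\Theta(\log m)$-bit words.

## 4 Exact Succinct Models

Let $\boldsymbol\theta\in\mathbb R^m$ have $n\ge2$ non-zero components. An *input* is a list of the non-zero components of a vector $\mathbf x\in\mathbb Z^m$ with $\|\mathbf x\|_0\le k$ and $\|\mathbf x\|_\infty\le n^c$. This covers binary features, counts, and rescaled fixed-point values. A bias term counts as one feature.

An *exact model* of $\boldsymbol\theta$ is a data structure that returns, for every input, a number $\hat s(\mathbf x)$ with

$$
\operatorname{sgn}\hat s(\mathbf x)=\operatorname{sgn}(\boldsymbol\theta\cdot\mathbf x),
\qquad
|\sigma(\hat s(\mathbf x))-\sigma(\boldsymbol\theta\cdot\mathbf x)|\le n^{-c}.
\tag{1}
$$

### 4.1 Pipelined method

The idea is easiest to see for $k=3$. To evaluate $w_i+w_j+w_l$, we look up a stored sum $w_i+w_{j'}+w_{l'}$ of no greater magnitude. We need only its leading digits. It remains to evaluate the difference
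$$w_j+w_l-w_{j'}-w_{l'}.$$
We arrange that $l'$ lies in a small set of *anchors*, which are handled separately, and that $j'$ lies in a larger random sample. There are again three terms besides the anchor, but one of them now ranges over fewer features. Repeating this step shrinks the ranges doubly exponentially.

We now fix the parameters. Let $1\le g\le\log n$ be a parameter that trades speed for size. Put $D=n^{1/k}$, with one exception: if the weights are $\zeta$-bit fixed-point numbers and $\zeta^{1/(k-1)}<n^{1/k}$, put $D=\zeta^{1/(k-1)}$. We call this the *low-precision case*. Let

$$R=n/D,\qquad S=k+2\lceil\log g\rceil.$$

The sizes of the successive ranges will be bounded by

$$
N_1=\dots=N_k=n,\qquad
N_{s+k}=\max\Bigl\{R,\ n^{1-1/g}\prod_{j=0}^{k-1}\frac{N_{s+j}}n\Bigr\}.
\tag{2}
$$

By induction, $R\le N_s\le n$ and $N_{s+k}\le N_{s+1}$. For the arithmetic, put

$$Q=4n^c,\qquad H=(2kn^c)^{2^S},\qquad u=\frac1{4Q(14H)^S},$$

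and let $\rho$ be the least power of two with $\rho\ge4H/u$. Since $2^S=O(g^2)$, we have $\log H=O(g^2\log n)$ and $\log\rho=O(g^3\log n)$. A *float* has a sign, a mantissa of $\log\rho+2$ bits, and an exponent of $O(\log n)$ bits. Rounding to a float has relative error at most $u$.

**Definition 4.1.** Given $\boldsymbol\theta$, build the model in four stages.

**1. Indices.** Store the support of $\boldsymbol\theta$ in an Elias–Fano index of $B_{m,n}+O(n)$ bits. Binary search in this index either finds the rank of a feature in the support or reports its absence, in $O(\log n)$ time. From now on, weights and inputs are indexed by $[n]$, so there are only $n^{O(1)}$ inputs.

**2. Integer weights.** Choose $w_0>0$ and $\mathbf w\in\mathbb Z^n$, all integers of $O(n\log n)$ bits, such that

$$
\operatorname{sgn}(Q\,\mathbf w\cdot\mathbf x-jw_0)=\operatorname{sgn}(Q\,\boldsymbol\theta\cdot\mathbf x-j)
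\tag{3}
$$

for all inputs $\mathbf x$ and all integers $|j|\le Q^2$. In the low-precision case, take $\mathbf w=w_0\boldsymbol\theta$, where $w_0$ is the denominator of the format. Store $w_0$ as a float. The vector $\mathbf w$ is used only during construction.

**3. Sampled elimination.** A *state* $z$ consists of a vector $\boldsymbol\lambda\in\mathbb Z^n$ and $k$ *slots* $(a_1,i_1),\dots,(a_k,i_k)$, with $a_j\in\mathbb Z$ and $i_j\in[n]\cup\{0\}$. Index 0 marks an empty slot and always has coefficient 0. Put

$$\operatorname{vec}(z)=\boldsymbol\lambda+\sum_{j=1}^k a_j\mathbf e_{i_j},\qquad v(z)=\mathbf w\cdot\operatorname{vec}(z).$$

The initial state of an input lists its non-zero components in order of index, is padded with empty slots, and has $\boldsymbol\lambda=\mathbf 0$.

We pass the states of all inputs through $S$ rounds. At the start of round $s$, every state has $i_j\in A_{s+j-1}\cup\{0\}$, and its $\boldsymbol\lambda$ is supported on the anchors. Initially $A_1=\dots=A_k=[n]$ and there are no anchors. Round $s$ has four steps.

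(a) Let $F$ be the set of current states with $a_1\ne0$. Order it by increasing $|v|$, breaking ties arbitrarily.

(b) For $j=2,\dots,k$, form $P_j$ by keeping each element of $A_{s+j-1}\cup\{0\}$ with probability $p_j$, all choices being independent, where
$$p_2=\frac{N_{s+k}}{2kN_{s+1}},\qquad p_j=\frac R{2kN_{s+j-1}}\quad(j\ge3).$$
Set $A_{s+k}=P_2\setminus\{0\}$. Add the non-zero elements of $P_3,\dots,P_k$ to the anchors.

(c) For $z,z'\in F$, call $z'$ *visible from* $z$ if
$$i'_1=i_1\quad\text{and}\quad i'_j\in P_j\cup\{i_j\}\ \text{ for all }j\ge2.$$
The *pivot* $\pi(z)$ is the first state visible from $z$. Store each distinct pivot, its rank among the pivots, and its value $v$ rounded to a float.

(d) Replace each $z\in F$, with pivot $z'$, by a state $z^+$ satisfying
$$\operatorname{vec}(z^+)=a'_1\operatorname{vec}(z)-a_1\operatorname{vec}(z').\tag{4}$$
The first slots cancel in (4). To form $z^+$, start with the slots $(a'_1a_2,i_2),\dots,(a'_1a_k,i_k),(0,0)$ and the vector $a'_1\boldsymbol\lambda-a_1\boldsymbol\lambda'$. Then place each remaining term $-a_1a'_j\mathbf e_{i'_j}$, for $j\ge2$, as follows.

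- If $i'_j=i_j$, add it to slot $j-1$.
- If $i'_j\ne i_j$ and $j=2$, put it in the last slot.
- If $i'_j\ne i_j$ and $j\ge3$, add it to the vector.

Visibility ensures that $z^+$ satisfies the invariant for round $s+1$. A state with $a_1=0$ simply drops its first slot and appends an empty one.

After round $S$, add $A_{S+1},\dots,A_{S+k}$ to the anchors. Every final state is now supported on the anchors.

**4. Fingerprints.** The *scale* of a final state with $v(z)\ne0$ is $\lfloor\log|v(z)|\rfloor$. Store the sorted list of scales that occur. For each such scale $e$ and each anchor $i$, store
$$\lfloor\rho\,2^{-e}w_i\rfloor\bmod q,$$
where $q$ is the prime chosen in Lemma 4.4.

Prediction follows the same rounds forward and then undoes them.

> **Algorithm 1: Prediction**
>
> 1. Use the Elias–Fano index to form the initial state of $\mathbf x$.
> 2. For $s=1,\dots,S$, look up the pivot if $a_1\neq0$, and apply step (d).
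> 3. Estimate the value of the final state from the fingerprints.
> 4. For $s=S,\dots,1$, if a pivot $z'$ was used, evaluate in floats
> $$v(z)=\frac{v(z^+)}{a'_1}+\frac{a_1v(z')}{a'_1}.\tag{5}$$
> 5. Divide by the stored $w_0$ and return the result.

### 4.2 Size and error analysis

**Theorem 4.2.** *For every $\boldsymbol\theta\in\mathbb R^m$ with $n\geq 2$ non-zero components and every $1\le g\le\log n$, there is an exact model of at most*

$$B_{m,n}+n^{1+1/g}\,D^{k-2}\cdot O\bigl(g^{O(1)}\log^2n\bigr)\tag{6}$$

*bits. Prediction is deterministic and takes $O(g^{O(1)}\log n)$ time in the worst case. For rational $\boldsymbol\theta$, the model can be built in expected polynomial time.*

Two choices of $g$ are of interest. Taking $g=\log n$ gives
$$B_{m,n}+\tilde O(n^{2-2/k})$$
bits and polylogarithmic time. Taking $g$ constant gives $B_{m,n}+O(n^{2-2/k+\epsilon})$ bits and $O(\log n)$ time, for any fixed $\epsilon>0$.

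For $\zeta$-bit weights, the first choice uses $\tilde O(\zeta^{1-1/(k-1)})$ bits per weight beyond the index, which is $\tilde O(\sqrt\zeta)$ when $k=3$. The term $B_{m,n}$ is unavoidable, because the answers on the inputs $\mathbf e_i$ reveal the support.

The proof uses two lemmas. The first bounds the number of pivots independently of the number of states.

**Lemma 4.3.** *Given the outcome of the earlier rounds, the expected number of pivots in round $s$ is at most $|A_s|/(p_2\cdots p_k)$. With $O(\log n)$ additional bits per pivot, $\pi(z)$ can be located from $z$ in constant time.*

*Proof.* Visibility is reflexive and transitive, so $\pi(\pi(z))=\pi(z)$. The pivots are therefore exactly the states with $\pi(z)=z$.

For $z\in F$, let $E_z$ be the event $\pi(z)=z$. Let $G_z$ be the event that $i_j\in P_j$ for all $j\ge2$. The event $E_z$ depends only on the sets $P_j\cup\{i_j\}$, so it is independent of $G_z$. Hence
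$$\Pr(E_z\cap G_z)=p_2\cdots p_k\Pr(E_z).$$
On $E_z\cap G_z$, the state $z$ is the first state that has first index $i_1$ and has all its other indices sampled. For a fixed $i_1\in A_s$, these events are disjoint. Summing over $z$ gives
$$p_2\cdots p_k\sum_{z\in F}\Pr(E_z)\le|A_s|.$$

For the lookup, define the *key* of a pivot by taking its index tuple and replacing each $i_j\in P_j$, for $j\ge2$, by the symbol $*$. Two pivots with the same key are visible from each other, and so are equal. Store the pivots by key in a static hash table with linear space and worst-case constant lookup time (Fredman et al., 1984).

Given $z$, try all $2^{k-1}$ ways of replacing some of $i_2,\dots,i_k$ by $*$. Every pivot found is visible from $z$, and $\pi(z)$ is among those found. It is the one of least rank. □

**Lemma 4.4.** *Suppose that there are $r$ anchors, and that every final state has $\|\operatorname{vec}(z)\|_1\le H$ and $\|\operatorname{vec}(z)\|_0=O(g^2)$. Then the number of scales is $O(r\log H)$. In the low-precision case it is also $O(\zeta+\log H)$. For a suitable prime $q$ of $O(\log\rho)$ bits, the fingerprints give $v(z)$ with relative error $u$, for every final state, in $O(g^{O(1)}\log n)$ time.*

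*Proof.* Let $L$ be the number of scales. It is at most the number of inputs, so $L\le n^{O(1)}$. Choose one state from every second scale in the list, obtaining $t=\lceil L/2\rceil$ states. Each has more than twice the magnitude of the previous one, so their values have $2^t$ distinct subset sums. The corresponding sums of vectors are distinct integer points of $[-tH,tH]^r$. Thus $2^t\le(2tH+1)^r$, and $L=O(r\log H)$. In the low-precision case, non-zero values satisfy $1\le|v(z)|\le2^\zeta H$, which gives the other bound.

For a listed scale $e$ and a final state $z$, put
$$y_e(z)=\sum_i\lfloor\rho\,2^{-e}w_i\rfloor\operatorname{vec}(z)_i.$$
Then
$$|y_e(z)-\rho\,2^{-e}v(z)|\le H\le\rho/4.\tag{7}$$

Choose a prime $q>6\rho$ that divides none of the non-zero integers $y_e(z)-b$, over all such $e$ and $z$ and all integers $|b|\le3\rho$. There are at most $\rho n^{O(1)}$ such integers, each of $n^{O(1)}$ bits. So at most $\rho n^{O(1)}$ primes are excluded. By Chebyshev's bound, most primes of a suitable length $O(\log\rho)$ remain.

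The fingerprints give $y_e(z)\bmod q$. If this residue is congruent to some $b$ with $|b|\le3\rho$, then $y_e(z)=b$. Otherwise $|y_e(z)|>3\rho$. We can therefore run the following binary search on the list of scales.

- If $|y_e(z)|>3\rho$, then (7) gives $|v(z)|>2^{e+1}$. Continue with the larger scales.
- If $|y_e(z)|<\rho/2$, then (7) gives $|v(z)|<2^e$. Continue with the smaller scales.
- Otherwise return $2^ey_e(z)/\rho$, which is a float. By (7), its relative error is at most $H/(\rho/4)\le u$.

If $v(z)\ne0$, the first two cases never discard the scale of $z$, so the search ends in the third case. If $v(z)=0$, the second case always occurs, and we return 0 when the list is exhausted. There are $O(\log n)$ steps, each with $O(g^2)$ operations on numbers of $O(g^3)$ words. □

*Proof of Theorem 4.2.* We follow the stages of Definition 4.1 and then bound the error.

*Integer weights.* The conditions (3) and $w_0>0$ form a finite system of homogeneous linear equations and strict inequalities. Its coefficients are integers of magnitude $n^{O(1)}$, and $(1,\boldsymbol\theta)$ solves it. After scaling, we may require each strict inequality to hold with slack at least 1.

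A minimal face of the resulting non-empty polyhedron is an affine space defined by at most $n+1$ independent tight constraints. By Cramer's rule and Hadamard's inequality, it contains a rational point whose numerators and common denominator have magnitude $n^{O(n)}$. Clearing the denominator gives the integers of stage 2.

*Number of pivots.* We maintain $|A_s|\le N_s$. In round $s$, consider the following $k$ requirements:

- $|P_2\setminus\{0\}|\le N_{s+k}$;
- $|P_j\setminus\{0\}|\le R$ for each $j=3,\dots,k$;
- there are at most $2kN_s/(p_2\cdots p_k)$ pivots.

By Markov's inequality and Lemma 4.3, each fails with probability at most $1/(2k)$. We resample until all hold. By (2), the number of pivots is then at most

$$
(2k)^k\,\frac{N_sN_{s+1}\cdots N_{s+k-1}}{N_{s+k}R^{k-2}}
\le(2k)^k\,\frac{n^{k-1+1/g}}{R^{k-2}}
=(2k)^k\,n^{1+1/g}D^{k-2}.
\tag{8}
$$

*Number of anchors.* For $s>k$, equation (2) gives both
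$$N_s\le\max\{R,n^{1-1/g}\}\quad\text{and}\quad N_s\le\max\{R,N_{s-1}N_{s-2}/n\}.$$
Induction on $t$ now shows that
$$N_s\le\max\{R,n^{1-2^t/g}\}\qquad\text{for }s>k+2t.$$
Taking $t=\lceil\log g\rceil$ yields $N_s=R$ for $s>S$. Hence the number of anchors is
$$r\le(k-2)SR+kR=O(SR).$$

*Size of a state.* Call $\sum_j|a_j|+\|\boldsymbol\lambda\|_1$ the norm of a state. Initially all norms are at most $kn^c$. If they are at most $h$ before a round, they are at most $2h^2$ after it. They therefore never exceed $H$.

Similarly, a bound $b$ on $\|\boldsymbol\lambda\|_0$ becomes at most $2b+k$ after a round, so $\|\boldsymbol\lambda\|_0\le k2^S=O(g^2)$ throughout. Thus Lemma 4.4 applies, and a pivot with its float and key takes $O(g^4\log n)$ bits.

*Total size and time.* By (8), the $S$ pivot tables fit in the second term of (6). So does an array of $O(n\log n)$ bits that numbers the anchors.

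Up to a factor $O(g^{O(1)}\log^2n)$, Lemma 4.4 bounds the fingerprints by $R^2$ bits when $D=n^{1/k}$, and by $R\zeta$ bits in the low-precision case. In each case this quantity equals $nD^{k-2}$. This proves (6).

The time bound follows from stage 1 and the two lemmas, because each of the $S$ rounds handles only $O(g^{O(1)})$ words.

*Error of the backward pass.* Every $z\in F$ is visible from itself, so its pivot $z'$ satisfies
$$|v(z')|\le|v(z)|.$$
Since $1\le|a_1|,|a'_1|\le H$, the second term of (5) has magnitude at most $H|v(z)|$. The first term then has magnitude at most $(H+1)|v(z)|$.

Suppose that $v(z^+)$ is known with relative error $\delta$, where $u\le\delta\le1/(14H)$. The stored $v(z')$ is at least as accurate. Each term of (5) needs at most two further roundings, so its relative error is at most $(1+\delta)^3-1\le4\delta$. After the rounded addition, the absolute error is at most
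$$\bigl(4\delta(2H+1)+2\delta\bigr)|v(z)|\le14H\delta\,|v(z)|.$$
This includes the case $v(z)=0$, in which both terms are exactly zero.

We start from relative error $u$ by Lemma 4.4. After $S$ rounds, we have $\mathbf w\cdot\mathbf x$ with relative error $(14H)^Su=1/(4Q)$. Division by the stored $w_0$ gives $\hat s(\mathbf x)$, an estimate of $s^*=\mathbf w\cdot\mathbf x/w_0$ with relative error at most $1/Q$.

*Exactness.* By (3) with $j=0$, the numbers $\hat s(\mathbf x)$, $s^*$, and $\boldsymbol\theta\cdot\mathbf x$ have the same sign.

By (3) for all $j$, the numbers $s^*$ and $\boldsymbol\theta\cdot\mathbf x$ either differ by at most $1/Q$ or lie beyond $\pm Q$ on the same side. In both cases their images under $\sigma$ differ by at most $1/Q$. Since $\sigma'(t)\le e^{-|t|}$, we also have
$$|\sigma(\hat s(\mathbf x))-\sigma(s^*)|\le|s^*|e^{-|s^*|/2}/Q\le1/Q.$$
The total is at most $2/Q\le n^{-c}$, which proves (1).

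*Construction.* Stage 2 is a linear program of polynomial size. Stages 3 and 4 process $n^{O(1)}$ states. Each random choice of samples or of a prime succeeds with probability at least $1/2$ and can be checked in polynomial time. □

### 4.3 Limits of quantization

A *number format* is any map from finite bit strings to real numbers that is fixed independently of the model. Fixed-point numbers, floating-point numbers, fractions, and variable-length codes are examples. The following proposition extends the lower bound of Cabello et al. (2019) from binary integers to all formats. It allows the weights to be changed arbitrarily, and it charges only once for a repeated value.

**Proposition 4.5.** *Fix a number format and an integer $h$ with $\log n\le h\le n/8$. There is a vector $\boldsymbol\theta$ with $n$ non-zero weights, all positive integers below $2^{2h}$, with the following property. If $\operatorname{sgn}(\boldsymbol\theta'\cdot\mathbf x)=\operatorname{sgn}(\boldsymbol\theta\cdot\mathbf x)$ for all $\mathbf x\in\{-1,0,1\}^m$ with $\|\mathbf x\|_0\le3$, then writing the distinct values of $\boldsymbol\theta'$ in the format takes more than $\lfloor n/8\rfloor h/2$ bits.*

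*Proof.* The hypotheses imply $h\ge5$. At most $h2^{h/2}+1<2^h$ ordered pairs of strings have total length at most $h/2$. So some integer $M\in[2^h,2^{h+1})$ is not the ratio of the values of any such pair.

Put $J=\lfloor n/8\rfloor$. Let $V$ consist of

- the numbers $1,\dots,J$,
- the numbers $M,2M,\dots,JM$, and
- the at most $2h$ numbers obtained while building $M$ from 1 by doubling and adding 1, following its binary expansion.

Then $|V|\le4J$, and each element other than 1 is a sum of two smaller elements, possibly equal. Assign each element of $V$ as the weight of two features. Give weight 1 to further features until $n$ are used.

The inputs of the forms $\mathbf e_i-\mathbf e_j$ and $\mathbf e_i+\mathbf e_j-\mathbf e_l$ that have score zero force $\boldsymbol\theta'=\gamma\boldsymbol\theta$ on the support, for some $\gamma$. The inputs $\mathbf e_i$ force $\gamma>0$. Because $M>J$, the pairs $(\gamma jM,\gamma j)$ for $j\in[J]$ consist of $2J$ distinct values. Each pair has ratio $M$, so it takes more than $h/2$ bits. □

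Taking $h=\lfloor n/8\rfloor$ gives $\Omega(n^2)$ bits. Smaller $h$ gives $\Omega(n\zeta)$ bits for $\zeta$-bit weights, when $3\log n\le\zeta\le n/4$.

If $n=\Omega(\sqrt m)$, then $B_{m,n}=o(n^2)$, so exact quantization cannot always fit in $B_{m,n}+o(m)$ bits. By Theorem 4.2, our model fits whenever $n\le m^{k/(2k-2)-\epsilon}$. For $k=3$, the range grows from $m^{1/2}$ to nearly $m^{3/4}$.

### 4.4 Other settings

In a multiclass model, comparing two labels means taking the sign of a difference of two scores. If each score has at most $k$ terms, we apply Theorem 4.2 with $2k$ in place of $k$. All comparisons between labels, including ties, are then recovered from $B_{m,n}+\tilde O(n^{2-1/k})$ bits.

The case $k=4$ also covers sumsets. Given two lists $X$ and $Y$ of $n$ reals, $\tilde O(n^{3/2})$ bits suffice to compare any two elements of $X+Y$ in polylogarithmic time. A table of their ranks takes $O(n^2\log n)$ bits.

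## 5 Comparison with Existing Encodings

Table 1 compares the bounds for recovering signs when the weights are arbitrary reals and the input values lie in $\{-1,0,1\}$.

| Encoding | $k$ | Bits | Time per query |
|---|---|---|---|
| Any number format (Proposition 4.5) | $\ge3$ | $\Omega(n^2)$ | any |
| Cabello et al. (2019), space-optimal | constant | $O(n\log n)$ | $n^{O(1)}$ |
| Cabello et al. (2019), query-optimal | 3 | $\tilde O(n^{3/2})$ | $O(1)$ |
| Theorem 4.2 | 3 | $\tilde O(n^{4/3})$ | $\log^{O(1)}n$ |
| Theorem 4.2 | constant | $\tilde O(n^{2-2/k})$ | $\log^{O(1)}n$ |
| Theorem 4.2 | constant | $O(n^{2-2/k+\epsilon})$ | $O(\log n)$ |

Table 1: Exact encodings, excluding the cost of the support.

For $k=3$ we save a polynomial factor in space, while the query-optimal encoding of Cabello et al. remains faster to query and to build. Our bounds are asymptotic, and we report no experiment. The construction enumerates all inputs and its constants grow quickly with $k$, so it is not intended to compete with rounding on ordinary 32-bit models.

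## 6 Conclusions

A linear classifier on inputs with $k$ active features can be stored in $\tilde O(n^{2-2/k})$ bits beyond its support, with every decision preserved and quickly available. No bound on the weights is needed, and for $k\ge3$ no number format achieves this size. The bound is optimal up to logarithmic factors for $k=2$. For $k\ge3$ we have not proved that the exponent is optimal, and it remains open whether near-linear size is compatible with polylogarithmic prediction time.
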